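\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proofof}[1]{\medskip\noindent\emph{Proof of #1.}}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\Pa}{\mathcal P}
\newcommand{\w}{\mathbf w}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Realizing differentially positive attractors in monotone systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone systems are differentially positive. We determine when the converse holds up to an embedding in higher dimension, where monotone means that large-time maps have positive Jacobian matrices. Consider a smooth flow with a compact attractor that is not a single point. We prove that the flow near the attractor embeds in an eventually monotone flow on some $\R^N$, with the attractor becoming the global attractor, if and only if it is strictly differentially positive and its Perron-Frobenius curves satisfy three conditions. Their length is bounded, they order the attractor as a lattice, and those that join two given points form a cell-like set. The same criterion decides whether some time-$T$ map is realized in this way by a periodic cooperative system. Strict differential positivity with the first condition alone characterizes the dynamics on attracting slow manifolds of autonomous irreducible cooperative systems, where the attractor need not be global.
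\end{abstract}

\section{Introduction}

A linear system with a simple dominant real eigenvalue contracts a cone, although it may not be positive in any basis. Realization theory asks whether positivity for an orthant can be recovered by adding states. For the nonzero spectra of primitive matrices, the answer is the theorem of Boyle and Handelman \cite{BH}.

The nonlinear counterpart of a contracted cone is a contracted cone field, that is, strict differential positivity \cite{FS}. The counterpart of the orthant is a cooperative system, or more generally an eventually monotone one \cite{Hirsch,SM}. Mauroy, Forni, and Sepulchre \cite{MFS} asked how demanding differential positivity is. Using Koopman eigenfunctions, they built cone fields in the basins of hyperbolic limit cycles and of hyperbolic equilibria with a dominant real eigenvalue. Normally hyperbolic attracting curves were treated in \cite{FMS}.

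These results leave open how far differential positivity is from monotonicity. In the basin of one exponentially stable equilibrium, eventual monotonicity has a spectral characterization \cite{SM}. For a constant polyhedral cone there is a linear embedding in an orthant \cite{KF}. On globally orderable manifolds, and under further assumptions, typical trajectories converge as they do in monotone systems \cite{NW,NWZ}. In the other direction, arbitrary dynamics occur on an unstable hypersurface of a cooperative system \cite{Smale,Enciso}. Invariance of an embedded copy therefore says little, and the real question is which dynamics a monotone system can have on an \emph{attractor}. To our knowledge, no necessary and sufficient condition was known for multistable systems.

This paper gives one for smooth flows near a compact attractor, with no hyperbolicity assumption and with the ambient dimension left free. Everything is decided by the Perron-Frobenius curves inside the attractor. If it is not a point, the attractor becomes the \emph{global} attractor of an eventually monotone flow exactly when the system is strictly differentially positive, these curves have bounded length, they define a lattice, and their path spaces are cell-like (Theorem~\ref{th:global}). Without the last two conditions, one obtains exactly the attracting \emph{slow manifolds} of autonomous irreducible cooperative systems (Theorem~\ref{th:slow}). The lattice and path space conditions are, in particular, restrictions on the global attractor of every smooth dissipative irreducible cooperative system.

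The method reverses that of \cite{MFS}. We start from the cone field and construct observables, which serve as coordinates of the monotone system. The next section fixes the terminology. Section~\ref{sec:obs} constructs the observables, Section~\ref{sec:conv} states the converse results, and Section~\ref{sec:ex} tests the conditions on multistable examples. The appendix contains all proofs.

\section{Differential positivity and monotonicity in brief}

\subsection{Attractors and observables}

Smooth means $C^\infty$, and $\partial g$ is the differential of $g$. Let $\Sigma$ be a smooth system $\dot x=f(x)$ on a Riemannian manifold $\X$ of dimension $n$, with flow $\psi^t$. We fix an \emph{attractor} $\A$: a nonempty compact invariant set with a compact forward invariant neighborhood $\U$ such that $\bigcap_{t\ge0}\psi^t(\U)=\A$. Only the dynamics near $\A$ matter, so we may shrink $\U$ and assume that $f$ has compact support. We fix $\nu\geq0$ such that $\|\partial\psi^t\|\le e^{\nu|t|}$ on $\A$ for all $t\in\R$. The Koopman group and its generator are $U^tg=g\circ\psi^t$ and $Lg=\partial g[f]$.

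\subsection{Differential positivity}

\begin{definition}[Strict differential positivity]
$\Sigma$ is strictly differentially positive near $\A$ if some $\U$ carries a continuous field $\K$ of closed, convex, pointed, solid cones such that $\partial\psi^t(x)\K(x)\subseteq\K(\psi^tx)$ for all $t\ge0$, and such that for some $T_0$ and all $t\geq T_0$ the nonzero vectors of $\K(x)$ are mapped into $\inte\K(\psi^tx)$.
\end{definition}

Contraction of the Hilbert metric \cite{Birkhoff,FS} yields the \emph{Perron-Frobenius vector field}. This is a continuous unit field $\w(a)\in\inte\K(a)$ on $\A$ whose rays are invariant under the flow. As $t\to\infty$,
\begin{equation}\label{eq:PF}
\frac{\partial\psi^t(x)v}{|\partial\psi^t(x)v|}\ \text{ approaches the graph of $\w$ in $T\X$,}
\end{equation}
uniformly in $x\in\U$ and $v\in\K(x)\setminus\{0\}$.

\begin{remark}\label{rem:map}
Suppose only that one map $\psi^T$ sends $\K\setminus\{0\}$ into $\inte\K$. Then \eqref{eq:PF} holds along $t=kT$, and $\w$ spans the only $\psi^T$-invariant field of rays in $\K$ over $\A$. For small $r$, its image under $\psi^r$ is such a field too. Hence the rays of $\w$ are invariant under the flow, and \eqref{eq:PF} holds in full.
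\end{remark}

\subsection{The Perron-Frobenius order}

A \emph{Perron-Frobenius (PF) curve} is a $C^1$ curve $\gamma:[0,l]\to\A$, $l\ge0$, with $\gamma'=\w(\gamma)$. Since $\w$ is only continuous, such curves can merge and branch. We write $a\preceq b$ if a PF curve goes from $a$ to $b$. The set of these curves, with the Hausdorff distance between images, is $\Pa(a,b)$. We use three conditions.
\begin{itemize}
\item[(B)] The lengths of PF curves are bounded.
\item[(L)] Any two points of $\A$ have a least upper bound and a greatest lower bound for $\preceq$.
\item[(C)] $\Pa(a,b)$ is cell-like whenever $a\preceq b$.
\end{itemize}
Under (B), the Arzel\`a-Ascoli theorem shows that $\preceq$ is a closed partial order and that $\Pa(a,b)$ is compact. A compact subset of a Banach space is \emph{cell-like} if it is contractible within each of its neighborhoods. Equivalently, each neighborhood contains a smaller one that is contractible within it. The property does not depend on the embedding, and for polyhedra it means contractible \cite{Lacher}.

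\subsection{Monotone systems}

On $\R^N$ we use the maximum norm, the vector $\one=(1,\dots,1)$, and the function $s(z)=\sum_iz_i$. The symbols $\le$ and $\ll$ denote weak and strict inequality in every entry. A \emph{box} is a product of compact nondegenerate intervals.

A system is \emph{cooperative} if its Jacobian matrix has nonnegative off-diagonal entries, and \emph{irreducible} if this matrix is everywhere irreducible. It is \emph{dissipative} if a bounded set absorbs all bounded sets. It then has a \emph{global attractor}, the union of its bounded entire orbits. A flow $\Phi^t$ is \emph{eventually monotone} if, on each compact set, $\partial\Phi^t\gg0$ for all large $t$. Autonomous irreducible cooperative systems satisfy $\partial\Phi^t\gg0$ for all $t>0$ \cite{Hirsch}.

\begin{definition}[Realization]
A realization of $\Sigma$ in $\dot z=F(z)$, $z\in\R^N$, is a smooth embedding $H$ of a neighborhood of $\A$ with $LH=F\circ H$. A realization of $\psi^T$ in a map $G$ is such an embedding with $G\circ H=H\circ\psi^T$ near $\A$.

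A realization of $\Sigma$ is \emph{slow with rate} $\lambda>\nu$ if the maps induced by the linearized flow on the normal spaces $\R^N/\partial H(a)T_a\X$, $a\in\A$, have norm at most $Ce^{-\lambda t}$ for $t\ge0$.
\end{definition}

For a slow realization, a large-time map contracts the distance to the image of $H$ near $H(\A)$. Thus $H(\A)$ is an attractor of $F$, and $\Sigma$ is the reduced model.

\section{From cone fields to observables}\label{sec:obs}

In this section $\Sigma$ is strictly differentially positive near $\A$. A smooth real observable $g$ is \emph{increasing} if $\partial g[\w]>0$ on $\A$. The first lemma is a variant of the classical construction of time functions for cone structures \cite{Sullivan,FaSi}.

\begin{lemma}\label{lem:time}
Assume (B). Then an increasing observable exists. If $a\not\preceq b$, it can be chosen with $g(a)>g(b)$.
\end{lemma}

\begin{definition}[Lifting]
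A lifting consists of a smooth embedding $h$ of a neighborhood of $\A$ in $\R^m$, a compact neighborhood $V$ of $h(\A)$, and a smooth map $\pi$ from a neighborhood of $V$ to $\inte\U$, such that $\pi\circ h=\mathrm{id}$ near $\A$ and:
\begin{enumerate}
\item the components of $h$ are increasing;
\item $\partial\pi(z)e_i\in\inte\K(\pi(z))$ for all $z\in V$ and all $i$;
\item $\pi(z)\lhd\pi(z')$ for all distinct $z\le z'$ in $V$.
\end{enumerate}
Here $x\lhd y$ means that a piecewise $C^1$ curve in $\inte\U$, with tangents in $\inte\K$, goes from $x$ to $y$.
\end{definition}

\begin{proposition}[Local lifting]\label{pr:local}
If (B) holds, a lifting exists.
\end{proposition}

A lifting transports the flow to the maps
\[
\varphi_t=(U^th)\circ\pi .
\]
By \eqref{eq:PF}, there is $T_1>0$ such that, for $t\ge T_1$,
\begin{equation}\label{eq:mono}
\partial\varphi_t\gg0\text{ on }V,\qquad \varphi_t(z)\ll\varphi_t(z')
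\end{equation}
for all distinct $z\le z'$ in $V$. The main step of the paper extends such a map to the whole space \emph{while keeping its values near $h(\A)$}.

\begin{proposition}[Global lifting]\label{pr:global}
Assume (B), (L), and (C). There are a lifting, a time $T_2\geq T_1$, and a smooth map $S_0:\R^m\to V$ with bounded Jacobian $\partial S_0\gg0$ such that $S_0=\varphi_{T_2}$ near $h(\A)$.
\end{proposition}

The lattice determines the values of the extension on a grid. The path spaces are used to interpolate between them.

\section{Converse results for monotonicity}\label{sec:conv}

\begin{theorem}[Global attractors]\label{th:global}
Suppose that $\A$ is not a single point. The following are equivalent.
\begin{itemize}
\item[(a)] $\Sigma$ is strictly differentially positive near $\A$, for a cone field that satisfies (B), (L), and (C).
\item[(b)] $\Sigma$ has a realization $H$ in a smooth, complete, eventually monotone flow on some $\R^N$ whose global attractor is $H(\A)$.
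\item[(c)] For some $T>0$, $\psi^T$ has a realization $H$ in the period map $P$ of a smooth $T$-periodic cooperative system on some $\R^N$, where $\partial(P^2)\gg0$ and the global attractor of $P$ is $H(\A)$.
\item[(d)] For some $T>0$, $\psi^T$ has a realization $H$ in a smooth self-map $G$ of a box $Q$, where $\partial G\gg0$ and $\bigcap_kG^k(Q)=H(\A)\subset\inte Q$.
\end{itemize}
\end{theorem}

Taking $H$ to be the identity shows that (B), (L), and (C) hold on the global attractor of every smooth dissipative irreducible cooperative system. The proof of (L) follows the idea of Tarski's fixed point theorem \cite{Tarski}, applied to entire orbits. A point is excluded in the theorem because any linear sink, even a focus, is the strong stable part of an eventually positive linear system.

\begin{theorem}[Slow manifolds]\label{th:slow}
The following are equivalent.
\begin{itemize}
\item[(a)] $\Sigma$ is strictly differentially positive near $\A$, for a cone field that satisfies (B).
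\item[(b)] For some $\lambda>\nu$, $\Sigma$ has a slow realization with rate $\lambda$ in a smooth, autonomous, dissipative, irreducible cooperative system on some $\R^N$.
\item[(c)] Such a realization exists for every $\lambda>\nu$.
\end{itemize}
\end{theorem}

The cooperative system that we construct is a linear chain \cite{MacDonald} closed by a positive feedback,
\begin{equation}\label{eq:chain}
\begin{aligned}
\dot z_k&=c\,(z_{k-1}-z_k),\qquad z_k\in\R^m,\ 1\le k\le M,\\
z_0&=\textstyle\sum_k\kappa_kG_k(z_k),\qquad \partial G_k\gg0,\ \kappa_k\ge0 .
\end{aligned}
\end{equation}
The chain is an Euler scheme for the Koopman generator.

\begin{remark}
By \eqref{eq:mono}, the feedback is monotone only after a delay $T_1$. A long delay usually creates new unstable modes. We avoid them by distributing the delay according to the Dickman function, whose Laplace transform has no zeros. The result is a nonlinear analogue of \cite{BH}, with fast modes in place of appended zeros. Power series with sign constraints play a related role in the linear theory \cite{LLS}.
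\end{remark}

\section{Examples}\label{sec:ex}

\subsection{One-dimensional attractors}

A normally hyperbolic attracting arc is a PF curve \cite{FMS}. Its order is total and its path spaces are points, so both theorems apply. For the limit cycles of \cite{MFS}, condition (B) fails, in agreement with the absence of attracting cycles in cooperative systems \cite{Hirsch}.

\subsection{Bistable systems}

Let $\Lambda\subset\R^d$ be a compact domain with smooth boundary. Choose a smooth field $g_0$ with bounded derivative that vanishes on $\Lambda$ and points toward $\Lambda$ on an outer collar. Its basin $\mathcal B$ is homotopy equivalent to $\Lambda$. Consider
\begin{equation}\label{eq:ex}
\dot x=\mu x(1-x^2),\quad \dot y=(1-b(x))g_0(y)-3\mu b(x)y,
\end{equation}
where $b:\R\to[0,1]$ is smooth, $b=0$ for $|x|\le1/4$, $b=1$ for $|x|\ge1/2$, and $\mu>4\,\mathrm{Lip}(g_0)$ in the Euclidean norm.

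The two sinks $p_\pm=(\pm1,0)$ and the orbits through $[-1/4,1/4]\times\Lambda$ form an attractor $\A$. It is the suspension of $\Lambda$, with one meridian from $p_-$ to $p_+$ for each $y\in\Lambda$. For $|x|\le1.1$, the derivative $\partial\dot x/\partial x$ exceeds the logarithmic norm of $\partial\dot y/\partial y$. Hence a wide enough cone $\{\|\delta y\|_2\le C\delta x\}$ is strictly contracted near $\A$. The tangents to the meridians are invariant and lie in this cone, so the PF curves are the arcs of meridians. Conditions (B) and (L) hold. The space $\Pa(p_-,p_+)$ is homeomorphic to $\Lambda$, and the other path spaces are points. Theorem~\ref{th:slow} therefore always applies, whereas \emph{the statements of Theorem~\ref{th:global} hold exactly when $\Lambda$ is contractible}. (On the connected set $\A$, the field $\w$ is determined up to sign, so no other cone field does better.)

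Let $\Lambda\subset\R^5$ be a regular neighborhood of an acyclic $2$-complex with nontrivial fundamental group. The basin of $\A$ is $(\{x\ne0\}\times\R^5)\cup(\R\times\mathcal B)$. It is homotopy equivalent to the suspension of $\Lambda$, hence contractible. Its product with $\R$ is diffeomorphic to $\R^7$ \cite{Stallings}. Adding $\dot u=-3\mu u$, we obtain a strictly differentially positive bistable system on $\R^7$. Its global attractor is a lattice whose order intervals are all contractible. Yet it has no realization as the global attractor of an eventually monotone flow, in any dimension.

\subsection{A tristable system}

In \eqref{eq:ex}, take instead $d=1$, $g_0(y)=y-y^3$, $\Lambda=\{-1,1\}$, and $\mu>4$. For $x>0$, replace the second equation by $\dot y=(1+2\mu b(x))g_0(y)$. The same cone estimate holds. The attractor consists of two arcs, from $(-1,0)$ to $(1,1)$ and to $(1,-1)$. Conditions (B) and (C) hold, but the last two points have no upper bound, so (L) fails.

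\section{Conclusion}

Up to an embedding in higher dimension, the gap between differential positivity and monotonicity near an attractor is measured by the Perron-Frobenius curves. Their length decides realizability on a slow manifold, and their order and topology decide realizability as a global attractor.

Two questions remain. The constructions give no useful bound on $N$. Also, the global realizations of Theorem~\ref{th:global} are either autonomous and eventually monotone, or periodic and cooperative. Conditions (B), (L), and (C) are necessary for a global realization that is autonomous, irreducible, and cooperative. We do not know whether they are sufficient.

\appendix

\begin{proofof}{Lemma~\ref{lem:time}}
Embed $\X$ in some $\R^d$ and extend $\w$ continuously. An \emph{$\eta$-curve} is a piecewise $C^1$ curve with $\dist(\gamma,\A)<\eta$ and $|\gamma'-\w(\gamma)|<\eta$. By the Arzel\`a-Ascoli theorem and (B),
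\begin{equation}\label{eq:eta}
\parbox{0.82\columnwidth}{as $\eta\to0$, all $\eta$-curves have bounded duration and are uniformly close to PF curves.}
\end{equation}
Fix a small $\eta$, and let $t(x)$ be the supremum of the durations of $\eta$-curves ending at $x$. Near $\A$ this function is bounded. It is lower semicontinuous, because small translates of an $\eta$-curve are $\eta$-curves. There is $r>0$ such that the segment $x+[0,u]\w(a)$ is an $\eta$-curve whenever $a\in\A$, $|x-a|<r$, and $u<r$. Thus $t(x+u\w(a))\ge t(x)+u$. Convolution with a narrow mollifier gives a smooth $\tau$ with $\partial\tau[\w]\ge1$ on $\A$.

Let $a\not\preceq b$. The endpoints of the $\eta$-curves that start within $\eta$ of $a$ form an open set containing $a$. For small $\eta$ it misses a neighborhood of $b$, by \eqref{eq:eta}. Mollifying its indicator gives $g_0$ with $\partial g_0[\w]\ge0$, $g_0(a)=1$, and $g_0(b)=0$. Add a small positive multiple of $\tau$.
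\end{proofof}

\begin{proofof}{Proposition~\ref{pr:local}}
Fix an increasing $\tau$.

\emph{Prescribed differentials.} Let $a\in\A$, and let $\xi$ be a covector with $\xi\w(a)>0$. Take $\ell$ with $\ell(a)=\tau(a)$ and $\partial\ell(a)=\xi$. Take a cutoff $\chi$, equal to $1$ near $a$, such that $\partial\ell[\w]>0$ on $\A\cap\operatorname{supp}\chi$. The differential of
\[
g=\tau+\eta\chi\tanh\bigl((\ell-\tau)/\eta\bigr)
\]
is a convex combination of $\partial\tau$ and $\partial\ell$, up to $O(\eta)$. For small $\eta$, $g$ is increasing and $\partial g(a)=\xi$.

\emph{Properties 1) and 2).} Choose a basis in $\inte\K(a)$ in which $\w(a)$ has positive coordinates, and increasing observables whose differentials at $a$ form the dual basis. Near $a$, the vector fields dual to these differentials lie in $\inte\K$. A finite cover of $\A$ and a partition of unity give increasing observables $h_i$ and smooth fields $v_i$ with
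\begin{equation}\label{eq:id}
\textstyle\sum_iv_i\,\partial h_i=I\quad\text{near }\A .
\end{equation}
On $\A$, the $v_i$ are nonnegative multiples of vectors in a compact subset of $\inte\K$. We may append finitely many increasing observables with $v_i=0$. Appending $\tau$ and $C\tau+x_k$, where the $x_k$ are the coordinates of $\R^d$ and $C$ is large, makes $h$ an embedding.

Let $\tilde w$ be a smooth section of $\inte\K$ near $\A$. Replace $v_i$ by
\[
\textstyle\bigl(I+\theta\tilde w\sum_j\partial h_j\bigr)^{-1}(v_i+\theta\tilde w).
\]
This preserves \eqref{eq:id}, and for small $\theta>0$ all $v_i$ now lie in $\inte\K$ near $\A$. Let $p$ be a smooth left inverse of $h$ near $h(\A)$, and let $r$ be a smooth neighborhood retraction of $\R^d$ onto $\X$. Put
\[
\textstyle\pi(z)=r\Bigl(p(z)+\sum_iv_i(p(z))\bigl(z_i-h_i(p(z))\bigr)\Bigr).
\]
Then $\pi\circ h=\mathrm{id}$, and $\partial\pi(h(x))e_i=v_i(x)$ by \eqref{eq:id}.

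\emph{Property 3).} Consider the implication
\begin{equation}\label{eq:impl}
h(a)\le h(b)\ \Longrightarrow\ a=b\text{ or }a\lhd b .
\end{equation}
It holds near the diagonal of $\A\times\A$, by applying $\pi$ to a segment. It holds near each pair $a\preceq b$ with $a\ne b$, since $\lhd$ is open. By Lemma~\ref{lem:time}, finitely many sets $\{g(a)>g(b)\}$ with $g$ increasing cover the remaining pairs. Append these observables and rebuild $\pi$. Now \eqref{eq:impl} holds everywhere.

If 3) failed on every neighborhood, offending pairs would converge to some $h(a)\le h(b)$. For $a=b$ this contradicts 2), applied to the segments between them. For $a\ne b$ it contradicts \eqref{eq:impl} and the openness of $\lhd$.
\end{proofof}

Two extension lemmas are needed next. Put $\sigma(z)=\sum_i\tanh z_i$. Let $\beta_\varepsilon:\R\to[-2\varepsilon,2\varepsilon]$ be smooth, with $0\le\beta_\varepsilon'\le1$ and $\beta_\varepsilon(u)=u$ for $|u|\le\varepsilon$. It acts on vectors componentwise.

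\begin{lemma}\label{lem:ext}
Let $E\subset\R^m$ be compact and let $G$ be smooth near $E$, with values in $\R^m$. Assume that $\partial G\gg0$ on $E$, and that $G(z)\ll G(z')$ for all distinct $z\le z'$ in $E$. Then $G$ agrees near $E$ with a bounded smooth map on $\R^m$ whose Jacobian is bounded and $\gg0$.
\end{lemma}

\begin{proof}
By compactness, $G-c\sigma\one$ is nondecreasing on $E$ for some $c>0$. A continuous nondecreasing real function on a closed subset of a compact ordered space extends to one on the whole space \cite{Nachbin}. Extend each component to a box, compose with the projection onto that box, mollify, and add $c\sigma\one$. This gives maps $R_\varepsilon$ with $\partial R_\varepsilon\ge c\one\partial\sigma$ and $|R_\varepsilon-G|<\varepsilon$ on $E$. Fix a cutoff $\chi$, equal to $1$ near $E$ and supported where $\partial G\gg0$. Take $R_\varepsilon+\chi\beta_\varepsilon(G-R_\varepsilon)$ with $\varepsilon$ small. Each row of its Jacobian is a convex combination of rows of $\partial R_\varepsilon$ and $\partial G$, up to an $O(\varepsilon)$ term supported in $\operatorname{supp}\chi$.
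\end{proof}

Given a lifting, we transfer $\preceq$ to $h(\A)$. A path $\gamma:[0,1]\to\R^m$ is \emph{normalized} if $s\circ\gamma$ is affine. The normalized $h$-images of PF curves form a compact set $\Pa\subset C([0,1],\R^m)$. A \emph{$\delta$-path} is a path at distance less than $\delta$ from $\Pa$.

\begin{lemma}\label{lem:sel}
Assume (B) and (C). For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $E'\subseteq E\subset\R^m$ be compact. Let $e:E\to\R^m\times\R^m$ be continuous, with values at distance less than $\delta$ from the graph of $\preceq$. Then every continuous family of $\delta$-paths on $E'$ with endpoints $e$ extends to a continuous family of $\varepsilon$-paths on $E$ with endpoints $e$.
\end{lemma}

\begin{proof}
This is the usual skeleton argument for cell-like maps \cite{Lacher}. Call a family of $\delta$-paths \emph{$\delta$-small} if its endpoint pairs form a set of diameter less than $\delta$. For each $\varepsilon_1$ there is $\delta_1$ such that a continuous $\delta_1$-small family on the boundary of a cube extends to an $\varepsilon_1$-small family on the cube. Otherwise, a subsequence of counterexamples would eventually lie in any given neighborhood of some $\Pa(a,b)$, contradicting (C).

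Extend $e$ and the given family continuously to $\R^m$. This is possible by Dugundji's theorem: a continuous map from a closed subset of a metric space into a convex subset of a normed space extends with values in that convex set \cite{Dugundji}. Cover $E$ by a cubical complex so fine that the hypotheses hold on its cubes, up to errors less than $\delta$, and that $e$ varies by less than $\delta$ on each cube. Keep the family on the cubes that meet $E'$. At the other vertices, choose elements of $\Pa$ whose endpoints are within $2\delta$ of $e$. Extend over the remaining faces in order of dimension. There are at most $m$ stages, so for small $\delta$ we obtain $(\varepsilon/3)$-paths whose endpoints are within $\varepsilon/3$ of $e$. Correct the endpoints by adding an affine path. The correction vanishes on $E'$.
\end{proof}

\begin{proofof}{Proposition~\ref{pr:global}}

\emph{Step 1: conventions.} Take a lifting. Choose $\theta\in(0,1/2)$ so small that the components of $B^{-1}h$ are increasing, where $B=I+2\theta\one\one^{\top}$. Put
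\[
C_\theta=\{u:\ \min_iu_i\ge\theta|u|\},\qquad D=1+4/\theta .
\]
Then $B\R^m_+\subseteq C_\theta$. Rescale $h$ so that $V$ contains all points within $D+2$ of $h(\A)$. Let $Y$ be the set of points within $D+1$ of $h(\A)$. Let $Q_0\supseteq V$ be a large box with integer corners. Enumerate its integer points as $v_1,\dots,v_J$ so that $v_i\le v_j$ implies $i\le j$.

Write $\varphi=\varphi_t$, where $t\to\infty$ along a sequence. The maps constructed below depend on $t$, and $o(1)$ is uniform in all other variables. Write $x\lesssim y$ if $(x,y)$ is within $o(1)$ of the graph of $\preceq$. This relation is transitive, because the graph is compact and transitive. Along an $o(1)$-path, earlier points are $\lesssim$ later ones. By \eqref{eq:PF} and \eqref{eq:eta},
\begin{equation}\label{eq:thin}
z\le z'\text{ in }V\ \Longrightarrow\ \varphi(z)\lesssim\varphi(z').
\end{equation}
For the same reason, the normalized image under $\varphi$ of an increasing segment in $V$ is an $o(1)$-path.

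\emph{Step 2: values on the grid.} Along a subsequence, $\varphi(v_j)$ converges to some $r_j\in h(\A)$ for each $v_j\in V$. These limits are ordered whenever the $v_j$ are, by \eqref{eq:thin}. By (L) they have a common lower bound $r_*$. Put $c_j=\varphi(v_j)$ if $v_j\in V$. Otherwise, let $c_j$ be the least upper bound of $r_*$ and of all $r_i$ with $v_i\in V$ and $v_i\le v_j$. Then
\begin{equation}\label{eq:grid}
v_i\le v_j\ \Longrightarrow\ c_i\lesssim c_j .
\end{equation}
With $\alpha=1/(4J)$, define
\begin{gather*}
m_j(z)=\min_k(z-v_j)_k+2j\alpha,\\
D_j=\{z\in Q_0:\ m_l(z)\le\alpha\text{ for all }l>j\}.
\end{gather*}
Thus $D_J=Q_0$ and $D_{j-1}=D_j\cap\{m_j\le\alpha\}$. We claim:
\begin{equation}\label{eq:star}
\parbox{0.82\columnwidth}{if $z\in D_j$ and $m_j(z)\ge0$, then $|z-v_j|\le1$, and $v_i\le v_j$ for all $i\le j$ with $m_i(z)\ge0$.}
\end{equation}
Indeed, let $v_l$ be the componentwise maximum of $v_i$ and $v_j$. Then $l\ge j$ and $m_l(z)\ge2(l-j)\alpha$, which forces $l=j$. Next, the integer part $v_i$ of $z$ has $m_i(z)>\alpha$. So $i\le j$, hence $v_i\le v_j\le z+\frac12\one$, and the claim follows.

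\emph{Step 3: interpolation.} We construct continuous maps $\rho_j,R_j:D_j\to\R^m$ such that:
\begin{itemize}
\item[(i)] $\rho_j$ is nondecreasing, and $\rho_j(z)$ is a convex combination of points $v_i$ with $i\le j$, $m_i(z)\ge0$, and $|v_i-z|\le1$;
\item[(ii)] $R_j(z)\lesssim c_i$ for some $i\le j$ with $m_i(z)\ge0$;
\item[(iii)] $R_j(z)\lesssim R_j(z')$ whenever $z'-z\in C_{\theta/2}$;
\item[(iv)] $R_j=\varphi\circ\rho_j$ on $Y\cap D_j$.
\end{itemize}
Since $m_1>0$ on $Q_0$, we can start with $\rho_1=v_1$ and $R_1=c_1$.

For $j>1$, let $E=D_j\cap\{0\le m_j\le\alpha\}$, a subset of $D_{j-1}$. For $z\in E$, \eqref{eq:star} and \eqref{eq:grid} give
\[
\rho_{j-1}(z)\le v_j,\quad \rho_{j-1}(z)\ne v_j,\quad R_{j-1}(z)\lesssim c_j .
\]
For $z\in E\cap Y$, the segment from $\rho_{j-1}(z)$ to $v_j$ lies in $V$, and
\[
\varphi\bigl((1-u)\rho_{j-1}(z)+uv_j\bigr)=\gamma_z(\mu_z(u)).
\]
Here $\gamma_z$ is a normalized $o(1)$-path from $R_{j-1}(z)$ to $c_j$, and $\mu_z$ is an increasing homeomorphism of $[0,1]$. Both depend continuously on $z$. Extend $\gamma$ to $E$, with these endpoints, by Lemma~\ref{lem:sel}. Extend $\mu$ by Dugundji's theorem, and put $\Gamma(z,u)=\gamma_z(\mu_z(u))$.

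Now choose $\delta\in(0,\alpha)$, depending on $t$, so small that $\Gamma(\cdot,u)$ varies by $o(1)$ over distances at most $2\delta/\theta$. Let $u(z)$ be the point of $[0,1]$ nearest to $m_j(z)/\delta$. Define $\rho_j=(1-u)\rho_{j-1}+uv_j$, which means $v_j$ where $u=1$, and
\[
R_j(z)=\begin{cases}R_{j-1}(z),& m_j(z)\le0,\\ \Gamma(z,u(z)),&0\le m_j(z)\le\delta,\\ c_j,& m_j(z)\ge\delta .\end{cases}
\]
These maps are continuous. Properties (ii), (iv), and the second part of (i) follow from the construction and \eqref{eq:star}.

Let $z\le z'$ in $D_j$. If $u(z')=1$, then \eqref{eq:star} at $z'$ gives $\rho_j(z)\le v_j=\rho_j(z')$. Together with (ii) and \eqref{eq:grid}, it also gives $R_j(z)\lesssim c_j=R_j(z')$. If $m_j(z')\le0$, the induction hypothesis applies. In the remaining case $z'\in E$ and $z\in D_{j-1}$, so
\[
\rho_j(z)\le(1-u(z))\rho_{j-1}(z')+u(z)v_j\le\rho_j(z').
\]
Suppose also that $z'-z\in C_{\theta/2}$. If $m_j(z)\le0$, then
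\[
R_j(z)\lesssim R_{j-1}(z')=\Gamma(z',0)\lesssim R_j(z').
\]
Otherwise $\frac\theta2|z'-z|\le m_j(z')-m_j(z)\le\delta$, and therefore
\[
R_j(z)=\Gamma(z',u(z))+o(1)\lesssim R_j(z').
\]
This completes the induction. Write $\rho=\rho_J$ and $R=R_J$.

\emph{Step 4: restoring $\varphi$ near $h(\A)$.} Let $\chi:\R^m\to[0,1]$ be $(\theta/4)$-Lipschitz, equal to $1$ within distance $1$ of $h(\A)$, and equal to $0$ from distance $D$ on. Put $z^\pm=z\pm\chi(z)\one$. If $z'-z\in C_\theta$, then $z'^\pm-z^\pm\in C_{\theta/2}$.

Within distance $D$ of $h(\A)$, let $\hat\rho(z)$ be the componentwise median of $\rho(z^-)$, $z$, and $\rho(z^+)$, and put $\hat R=\varphi\circ\hat\rho$. Elsewhere put $\hat R=R$. By (iv), $\hat R$ is continuous. Where $\chi=1$ we have $\hat\rho(z)=z$ by (i), so $\hat R=\varphi$. By (iv) and \eqref{eq:thin},
\begin{equation}\label{eq:sand}
R(z^-)\lesssim\hat R(z)\lesssim R(z^+).
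\end{equation}
We claim that $z'-z\in C_\theta$ implies $\hat R(z)\lesssim\hat R(z')$. If $\chi$ vanishes at $z$ or at $z'$, this follows from \eqref{eq:sand} and (iii). Otherwise $\hat\rho(z)\le\hat\rho(z')$ in $V$, and \eqref{eq:thin} applies.

\emph{Step 5: exact monotonicity.} The pair $(B^{-1}h,\pi\circ B)$ is again a lifting. Pass to it, and replace $\hat R$ by $B^{-1}\circ\hat R\circ B$. As $Q_0$ was arbitrarily large, $\hat R$ is now defined on a box $Q$ containing a neighborhood of $h(\A)$. It equals $\varphi$ near $h(\A)$, its values are within $o(1)$ of $h(\A)$, and $\hat R(z)\le\hat R(z')+o(1)\one$ whenever $z\le z'$.

The componentwise maximum of $\hat R$ over $\{z'\in Q:z'\le z\}$ is continuous and nondecreasing in $z$, and it is within $o(1)$ of $\hat R(z)$. (A similar device is used in directed topology \cite{Krishnan}.) Compose it with the projection onto $Q$, mollify, and add a small positive multiple of $\sigma\one$.

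Fix $\varepsilon$ such that $V$ contains the $3\varepsilon$-neighborhood of $h(\A)$. For a large $t=T_2$ in our sequence, we have obtained a smooth map $\tilde R$ with bounded Jacobian $\partial\tilde R\gg0$. Its values are within $\varepsilon$ of $h(\A)$, and $|\tilde R-\varphi_{T_2}|<\varepsilon$ near $h(\A)$. Let $\tilde\varphi$ be the extension of $\varphi_{T_2}$ given by \eqref{eq:mono} and Lemma~\ref{lem:ext}. Then
\[
S_0=\tilde R+\beta_\varepsilon(\tilde\varphi-\tilde R)
\]
has all the required properties.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:global}}

\emph{Each of (b) and (c) implies (d).} Take a box that contains the global attractor in its interior. Let $G$ be a large-time map of the flow, or a large even power of $P$.

\emph{(d) implies (a).} For $a\in\A$, write $a_k=\psi^{-kT}a$. By Birkhoff's theorem, the nested cones $\partial G^k(H(a_k))\R^N_+$ shrink uniformly to a ray. It is spanned by a unit vector $\hat w(a)\gg0$ that depends continuously on $a$. Write $a\sqsubseteq b$ if $H(a_k)\le H(b_k)$ for all $k\ge0$.

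This partial order is a lattice. Indeed, given $a$, $b$, and $j$, the sequence $G^{k-j}(\max\{H(a_k),H(b_k)\})$ is nondecreasing in $k\geq j$. Its limit $z^j$ lies in $H(\A)$, and $G(z^{j+1})=z^j$. So $z^j=H(c_j)$ for some $c\in\A$, and monotonicity of $G$ shows that $c$ is the least upper bound of $a$ and $b$. Lower bounds are symmetric.

Let $a\sqsubseteq b$, and let $\mathcal C_k$ be the set of normalized nondecreasing paths from $H(a_k)$ to $H(b_k)$. It is nonempty, compact, and convex. Applying $G$ and normalizing gives continuous maps $G_*:\mathcal C_{k+1}\to\mathcal C_k$. The compact sets $\mathcal D_k=G_*^k\mathcal C_k$ decrease to a nonempty set $\mathcal D$ of paths in $H(\A)$. By compactness, for each $l$, a path of $\mathcal D$ is the image under $G_*^l$ of a nondecreasing path in $H(\A)$. Its derivative thus lies almost everywhere in each of the nested cones. So the path is $C^1$ and tangent to $\hat w$.

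The lattice $\A$ has more than one point, so each point is comparable to another one. Each point of $H(\A)$ therefore lies on a nonconstant curve in $H(\A)$ tangent to $\hat w$. Hence $\hat w$ is tangent to the image of $H$.

It follows that $\K_0(x)=\{v:\partial H(x)v\ge0\}$ is a continuous field of pointed solid cones near $\A$. It is mapped strictly into itself by $\psi^T$. By Remark~\ref{rem:map}, \eqref{eq:PF} holds for $\K_0$, with $\partial H[\w]$ a positive multiple of $\hat w$. In particular, $\psi^t$ maps $\K_0$ strictly into itself for all $t$ beyond some $T_0$. Put
\[
\K(x)=\{v:\ \partial\psi^t(x)v\in\K_0(\psi^tx)\text{ for }0\le t\le T_0\}.
\]
These cones are defined by a compact family of continuous linear inequalities, which $\w$ satisfies strictly on $\A$. So they are solid and continuous near $\A$. They are invariant for all $t\ge0$, and strictly so for $t\ge T_0$.

Backward images of PF curves are again PF curves up to parametrization, and $H$ increases along them. Thus $\preceq$ coincides with $\sqsubseteq$, and $\Pa(a,b)$ is homeomorphic to $\mathcal D$. This proves (L). Condition (B) holds because $s\circ H$ is increasing. Finally, the inclusion $\mathcal D\to\mathcal D_k$ factors through the convex set $\mathcal C_k$, by means of $\psi^{-kT}$. Every neighborhood of $\mathcal D$ contains some $\mathcal D_k$, so (C) holds.

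\emph{(a) implies (b) and (c): a common construction.} Take $h$, $\pi$, $T_2$, and $S_0$ from Proposition~\ref{pr:global}. Near $h(\A)$, $\pi$ is a submersion with section $h$. We can therefore identify a small neighborhood $\mathcal N$ of $h(\A)$ with a disc bundle over a forward invariant neighborhood of $\A$, with projection $\pi$ and zero section $h$. Lift $f$ by a metric connection and add the radial contraction of rate $\lambda$ in the fibers. Extend the result to a compactly supported field $g$ on $\R^m$, with flow $g^t$. Then $\mathcal N$ is forward invariant and is attracted to $h(\A)$, and $g^t\circ h=h\circ\psi^t$ near $\A$. For fixed $T>0$, $g^T\to\varphi_T$ in $C^1(\mathcal N)$ as $\lambda\to\infty$.

Let $\chi$ be a cutoff supported in $\mathcal N$ and equal to $1$ on an open neighborhood $O$ of $h(\A)$. For large $T$, the map $S_1=\varphi_{T-T_2}\circ S_0$ has a bounded positive Jacobian, takes its values in a compact subset of $O$, and equals $\varphi_T$ on $\mathcal N$. For large $\lambda$, the map $S_2=S_1+\chi(g^T-S_1)$ keeps the first two properties. For small $\eta>0$, put
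\[
S=S_2+\eta(1-\chi)s\one .
\]
Then $S=g^T$ on $O$, and the entries of $\partial S$ lie between two positive constants. Below, $\eta$ is chosen small and then $\varepsilon$ much smaller. The constants $C$ depend on neither.

\emph{The periodic system.} The map
\[
S_\varepsilon=(1-\varepsilon)^{-2}(S-2\varepsilon\,\mathrm{id}+\varepsilon^2g^{-T})
\]
has a positive Jacobian. Consider the cooperative system
\[
\dot u=b_1(t)(S_\varepsilon(z)-u),\qquad \dot z=b_2(t)(u-z).
\]
Here $b_1,b_2\ge0$ are smooth and $T$-periodic. They are supported in the first and second half of the period, respectively, and each has integral $\log(1/\varepsilon)$ over a period. The period map is
\[
u^+=\varepsilon u+(1-\varepsilon)S_\varepsilon(z),\quad z^+=\varepsilon z+(1-\varepsilon)u^+,
\]
so $\partial(P^2)\gg0$. In the coordinates $z$ and $z^-=(z-(1-\varepsilon)u)/\varepsilon$, it reads $(z,z^-)\mapsto(z^+,z)$, where
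\[
z^+=S(z)-\varepsilon^2r,\qquad r=z^--g^{-T}(z).
\]
Thus $z=h(x)$, $r=0$ defines a realization of $\psi^T$.

We have $|z^+|\le C+\frac12\max\{|z|,|z^-|\}$, so $P$ is dissipative. Along a bounded entire orbit, $z$ stays within $C(\eta+\varepsilon)$ of the range of $S_2$, hence in $O$. There $S=g^T$, which gives $|r^+|\le C\varepsilon^2|r|$. So $r=0$, and $z$ follows an entire orbit of $g^T$ in $O$. Such an orbit lies in $h(\A)$. This proves (c).

\emph{The eventually monotone flow.} Let $\chi_1$ be a compactly supported cutoff, equal to $1$ on the ball of radius $e^{T\mathrm{Lip}(g)}$. Let $\zeta(x,d)$ be the value at time $T$ of the solution of
\[
\dot\zeta=\chi_1(\zeta)\,\frac{g(g^tx+\varepsilon\zeta)-g(g^tx)}{\varepsilon},\qquad\zeta(0)=d .
\]
Each $\zeta(x,\cdot)$ is a diffeomorphism of $\R^m$ and is the identity outside a fixed ball. The first derivatives of $\zeta$ are bounded uniformly in $\varepsilon$. For $|d|\le1$ we have $g^Tx+\varepsilon\zeta(x,d)=g^T(x+\varepsilon d)$. Define $G(x,d)=(x^+,d^+)$ on $\R^{2m}$ by
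\begin{gather*}
y^+=S(x)+\varepsilon\zeta(x,d),\qquad d^+=\varepsilon(g^{-T}y^+-x),\\
x^+=y^+-\varepsilon d^+ .
\end{gather*}
From $(x^+,d^+)$ one recovers $y^+$, then $x$, then $d$. So $G$ is a diffeomorphism. Its Jacobian differs by a uniform $O(\varepsilon)$ from that of $(x,d)\mapsto(S(x),0)$. In the coordinates $(x+d,x-d)$, which we use to order $\R^{2m}$, we therefore have $\partial G\gg0$ everywhere.

On $O\times\{|d|<1\}$, with $y=x+\varepsilon d$, the map $G$ is $(y,d)\mapsto(g^Ty,\varepsilon^2d)$. This is the time-$T$ map of the field
\[
F_0:\quad\dot y=g(y),\qquad\dot d=2T^{-1}(\log\varepsilon)\,d .
\]
We have $|x^+|+|d^+|\le C+\frac12(|x|+|d|)$. As before, bounded entire orbits stay within $C(\eta+\varepsilon)$ of $S_2(\R^m)\times\{0\}$. So the global attractor of $G$ is $h(\A)\times\{0\}$.

Let $O'\subset O\times\{|d|<1\}$ be an open neighborhood of this set that is forward invariant under $F_0$. The sets $G^{-k}(O')$ increase and cover $\R^{2m}$. On $G^{-k}(O')$, let $F$ be the pullback of $F_0$ by $G^k$. These definitions agree, since $G$ preserves $F_0$ on $O'$. The flow $\Phi^t$ of $F$ is forward complete and satisfies $\Phi^T=G$. It is complete because $G$ is onto. It has the same global attractor as $G$, and it realizes $\Sigma$ through $x\mapsto(h(x),0)$.

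By Remark~\ref{rem:map}, applied to $\Phi$ and the orthant, $\partial\Phi^t\gg0$ on a neighborhood of the attractor for all large $t$. A power of $G$ brings any compact set into that neighborhood, so $\Phi$ is eventually monotone. This proves (b).
\end{proofof}

\begin{proofof}{Theorem~\ref{th:slow}}
Clearly (c) implies (b).

\emph{(b) implies (a).} Birkhoff's theorem gives a continuous unit field $\hat w\gg0$ over $H(\A)$ whose rays are invariant under the ambient flow $\Phi^t$. Since $\partial\Phi^t\ge0$, there are $c_1,c_2>0$ with
\[
|\partial\Phi^t\hat w|\ge c_1\|\partial\Phi^t\|\ge c_2e^{-\nu t}.
\]
Transport $\hat w$ from time $-t$ to time $0$. Its normal component is then at most $Ce^{(\nu-\lambda)t}$ for every $t$, so it vanishes. Hence the cones $\{v:\partial H(x)v\ge0\}$ are solid near $\A$, and $\Sigma$ is strictly differentially positive for them. The observable $s\circ H$ is increasing, which gives (B).

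\emph{(a) implies (c).} Fix $\lambda>\nu$, a lifting, and $T_1$ as in \eqref{eq:mono}.

\emph{Step 1: the delay distribution.} The Dickman function is the continuous function with $\varrho=1$ on $[0,1]$ and $u\varrho'(u)=-\varrho(u-1)$ for $u>1$. It is positive, it is at most $1/\Gamma(u+1)$, and its Laplace transform is
\[
\exp\Bigl(\gamma_{\mathrm E}-\int_0^\zeta\frac{1-e^{-v}}{v}\,dv\Bigr),
\]
where $\gamma_{\mathrm E}$ is Euler's constant \cite[Ch.~III.5]{Tenenbaum}. This transform is entire and has no zeros. Put $\bar\kappa(r)=\varrho(r/T_1)$ and $\kappa=-\bar\kappa'$. Then $\kappa$ is a probability density. It vanishes on $[0,T_1)$, is positive beyond $T_1$, and decays faster than every exponential.

Fix $a\in\A$ and write $a(t)=\psi^ta$ for $t\le0$. For continuous sections $v(t)\in T_{a(t)}\X$, put
\begin{gather*}
\|v\|=\sup_{t\le0}e^{\lambda t}|v(t)|,\\
(k\star v)(t)=\int_0^\infty k(r)\,\partial\psi^r\,v(t-r)\,dr .
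\end{gather*}
Since $\lambda>\nu$, this is a bounded action of the convolution algebra $\R\delta_0\oplus L^1(\R_+,e^{2\lambda r}dr)$ on the sections of finite norm. We claim that for such sections
\begin{equation}\label{eq:est}
v(0)=0\ \Longrightarrow\ \|v\|\le C_0\|v-\kappa\star v\|,
\end{equation}
with $C_0$ independent of $a$.

Let $k_0(r)=3\lambda e^{-3\lambda r}$ and $E=\delta_0-\kappa+3\lambda\bar\kappa$. The transform of $E$ is $\zeta+3\lambda$ times that of $\bar\kappa$. It follows that $\delta_0-\kappa=E*(\delta_0-k_0)$. By the Paley-Wiener theorem \cite[Ch.~2]{GLS}, an element $\delta_0+k$ of the algebra is invertible if its transform has no zero in $\Re\zeta\ge-2\lambda$. So $E$ is invertible, and $q=v-k_0\star v$ satisfies $\|q\|\le C\|v-\kappa\star v\|$. For $y=k_0\star v$, differentiation along the flow gives
\[
y(t)=\partial\psi^ty(0)-3\lambda\int_t^0\partial\psi^{t-r}q(r)\,dr .
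\]
If $v(0)=0$, then $y(0)=-q(0)$, and $\|y\|\le C\|q\|$ because $\lambda>\nu$. Since $v=q+y$, this proves \eqref{eq:est}.

\emph{Step 2: the cooperative system.} Extend $h$ to $\X$ with compact support. Fix $W>T_1$. Let $\hat h$ be the average of $U^th$ over $t$ against a narrow centered Gaussian. The $C^1$ norm of $U^th$ grows at most exponentially. Hence $\hat h$ is $C^1$-close to $h$, and $t\mapsto U^t\hat h$ extends to an entire function with values in $C^1$. In particular, $\sum_jW^j\|L^j\hat h\|_{C^1}/j!<\infty$. For $c$ such that $M=cW$ is an integer, put
\[
H_k=(1+L/c)^{M-k}U^{-W}\hat h,\qquad0\le k\le M .
\]
These observables are smooth, and $LH_k=c(H_{k-1}-H_k)$. By the binomial formula and dominated convergence, $H_k-U^{-k/c}\hat h\to0$ in $C^1$ as $c\to\infty$, uniformly in $k$. So $\max_k\|H_k-U^{-k/c}h\|_{C^1}$ can be made as small as we wish.

On a fixed neighborhood of $\A$, the map $\pi\circ H_k$ is then close to $\psi^{-k/c}$ and is an embedding. The map
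\[
G_k=H_0\circ(\pi\circ H_k)^{-1}\circ\pi
\]
is $C^1$-close to $\varphi_{k/c}$ on a fixed neighborhood of $h(\A)$, and $G_k\circ H_k=H_0$ near $\A$. For $T_1\le k/c\le W$, both properties \eqref{eq:mono} persist for $G_k$ on a smaller compact neighborhood, which contains $H_k(\A)$. Extend these $G_k$ to $\R^m$ by Lemma~\ref{lem:ext}, and put
\[
\kappa_k=\int_{(k-1)/c}^{k/c}\kappa\ \Big/\int_0^W\kappa .
\]
Only the extended maps have nonzero weights. The system \eqref{eq:chain} is now defined on $\R^{mM}$. It is cooperative. It is irreducible because $\kappa_M>0$, and dissipative because the $G_k$ are bounded. The map $H=(H_1,\dots,H_M)$ is a realization of $\Sigma$.

\emph{Step 3: backward solutions.} Linearize \eqref{eq:chain} along $H(a(t))$. Call a solution $\delta z$ \emph{tame} if it is $O(e^{\lambda|t|})$ as $t\to-\infty$, and write $\xi=\delta z_0$. For $c>\lambda$, a tame solution satisfies $\delta z_k=p_k*\xi$, where $p_k(r)=c^kr^{k-1}e^{-cr}/(k-1)!$. Therefore
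\begin{gather*}
\xi(t)=\int_0^\infty K_c(a(t),r)\,\xi(t-r)\,dr,\\
K_c(a,r)=\textstyle\sum_k\kappa_kp_k(r)\,\partial G_k(H_k(a)).
\end{gather*}
Compare this kernel with $K_\infty(a,r)=\kappa(r)\,\partial\varphi_r(h(\psi^{-r}a))$. For any $\varepsilon>0$, we can arrange that
\begin{equation}\label{eq:kernel}
\sup_{a\in\A}\int_0^\infty\|K_c(a,r)-K_\infty(a,r)\|\,e^{\lambda r}dr<\varepsilon .
\end{equation}
To see this, first choose $W$ so large that the tail of $K_\infty$ and the defect $1-\int_0^W\kappa$ are negligible. For this $W$, consider the operators
\[
u\mapsto\sum_{k\le M}\Bigl(\int_{(k-1)/c}^{k/c}u\Bigr)p_k
\]
from $L^1([0,W])$ to $L^1(\R_+,e^{\lambda r}dr)$. They are uniformly bounded for large $c$, since $\int p_ke^{\lambda r}dr=(1-\lambda/c)^{-k}$. On continuous functions supported in $(0,W)$ they converge to the inclusion, by concentration of the Poisson weights $p_k(r)/c$. So they converge uniformly on the compact family of restrictions of $K_\infty(a,\cdot)$, $a\in\A$. The $C^1$ approximation of Step 2 then gives \eqref{eq:kernel}.

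Put $v(t)=\partial\pi(h(a(t)))\xi(t)$. By \eqref{eq:kernel},
\[
\xi=\partial h\,(\kappa\star v)+\xi_1,\qquad\|\xi_1\|\le\varepsilon\|\xi\| .
\]
Hence $v-\kappa\star v=\partial\pi\,\xi_1$. If $v(0)=0$, then \eqref{eq:est} gives $\|\xi\|\le C\varepsilon\|\xi\|$, where $C$ does not depend on $W$, $\hat h$, or $c$. Choose $\varepsilon<1/C$. Then $v(0)=0$ forces $\xi=0$ and $\delta z=0$, so the tame solutions form a space of dimension at most $n$. The solutions tangent to the image of $H$ are tame and form a space of dimension $n$. Thus \emph{every tame solution is tangent}.

\emph{Step 4: normal contraction.} We finish with a compactness argument of the kind used in \cite{SS}. Let $N_t(a)$ be the induced maps on the normal spaces, and suppose that $e^{\lambda t}\|N_t(a)\|$ is unbounded over $a\in\A$ and $t\ge0$. Then there are unit normal vectors $n_j$ and times $t_j\to\infty$ such that $e^{\lambda t}|N_tn_j|$ attains its maximum over $[0,t_j]$ at $t_j$. Shift $t_j$ to $0$, normalize, and pass to a limit. This gives $a\in\A$ and a unit normal vector $n_\infty$ with $|N_t(a)n_\infty|\le e^{\lambda|t|}$ for all $t\le0$.

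Lift $n_\infty$ to a solution of the linearized system. Its tangential component solves the linearization of $\Sigma$ with a forcing term that is $O(e^{\lambda|t|})$. Since $\lambda>\nu$, this solution is tame. It is not tangent, which contradicts Step 3. So $H$ is slow with rate $\lambda$.
\end{proofof}

\begin{thebibliography}{99}
\bibitem{Birkhoff} G. Birkhoff, Extensions of Jentzsch's theorem, \emph{Trans. Amer. Math. Soc.} 85, 1957.
\bibitem{BH} M. Boyle and D. Handelman, The spectra of nonnegative matrices via symbolic dynamics, \emph{Ann. of Math.} 133, 1991.
\bibitem{Dugundji} J. Dugundji, An extension of Tietze's theorem, \emph{Pacific J. Math.} 1, 1951.
\bibitem{Enciso} G. A. Enciso, On a Smale theorem and nonhomogeneous equilibria in cooperative systems, \emph{Proc. Amer. Math. Soc.} 136, 2008.
\bibitem{FaSi} A. Fathi and A. Siconolfi, On smooth time functions, \emph{Math. Proc. Cambridge Philos. Soc.} 152, 2012.
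\bibitem{FMS} F. Forni, A. Mauroy, and R. Sepulchre, Differential positivity characterizes one-dimensional normally hyperbolic attractors, arXiv:1511.06996.
\bibitem{FS} F. Forni and R. Sepulchre, Differentially positive systems, \emph{IEEE Trans. Automat. Control} 61, 2016.
\bibitem{GLS} G. Gripenberg, S.-O. Londen, and O. Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.
\bibitem{Hirsch} M. W. Hirsch, Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere, \emph{SIAM J. Math. Anal.} 16, 1985.
\bibitem{KF} Y. Kawano and F. Forni, $\mathcal K$-monotonicity and feedback synthesis for incrementally stable networks, arXiv:2207.09828.
\bibitem{Krishnan} S. Krishnan, Criteria for homotopic maps to be so along monotone homotopies, arXiv:0709.3715.
\bibitem{Lacher} R. C. Lacher, Cell-like mappings and their generalizations, \emph{Bull. Amer. Math. Soc.} 83, 1977.
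\bibitem{LLS} T. J. Laffey, R. Loewy, and H. \v{S}migoc, Power series with positive coefficients arising from the characteristic polynomials of positive matrices, arXiv:1205.1933.
\bibitem{MacDonald} N. MacDonald, \emph{Time Lags in Biological Models}, Springer, 1978.
\bibitem{MFS} A. Mauroy, F. Forni, and R. Sepulchre, An operator-theoretic approach to differential positivity, arXiv:1504.01548.
\bibitem{Nachbin} L. Nachbin, \emph{Topology and Order}, Van Nostrand, 1965.
\bibitem{NW} L. Niu and Y. Wang, Generic behavior of differentially positive systems on a globally orderable Riemannian manifold, arXiv:2405.11434.
\bibitem{NWZ} L. Niu, Y. Wang, and Y. Zhang, Almost sure convergence of differentially positive systems on a globally orderable manifold, arXiv:2410.11895.
\bibitem{SS} R. J. Sacker and G. R. Sell, Existence of dichotomies and invariant splittings for linear differential systems I, \emph{J. Differential Equations} 15, 1974.
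\bibitem{Smale} S. Smale, On the differential equations of species in competition, \emph{J. Math. Biol.} 3, 1976.
\bibitem{SM} A. Sootla and A. Mauroy, Operator-theoretic characterization of eventually monotone systems, arXiv:1510.01149.
\bibitem{Stallings} J. Stallings, The piecewise-linear structure of Euclidean space, \emph{Proc. Cambridge Philos. Soc.} 58, 1962.
\bibitem{Sullivan} D. Sullivan, Cycles for the dynamical study of foliated manifolds and complex manifolds, \emph{Invent. Math.} 36, 1976.
\bibitem{Tarski} A. Tarski, A lattice-theoretical fixpoint theorem and its applications, \emph{Pacific J. Math.} 5, 1955.
\bibitem{Tenenbaum} G. Tenenbaum, \emph{Introduction to Analytic and Probabilistic Number Theory}, Cambridge University Press, 1995.
\end{thebibliography}

\end{document}
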